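\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\mathsf h}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[The Gardner transition in an external field]{The Gardner Transition of the Ising pure $p$-Spin Glass in an External Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the phases of the Ising pure $p$-spin glass in an external field $h$, at all temperatures, on both sides of the threshold $\sqrt{2p\log p}$. If $p$ is large and $h\le(1-\epsilon)\sqrt{2p\log p}$, there are exactly two transitions. The Parisi measure is first replica symmetric (RS), then one-step replica symmetry breaking (1RSB), and finally full replica symmetry breaking (FRSB), with support consisting of a point and an interval. If $p$ is large and $h\ge(1+\epsilon)\sqrt{2p\log p}$, the 1RSB phase is absent. There is a single transition, from RS to FRSB, and the support is always connected. The latter picture holds for every $p\ge3$ in a sufficiently strong field. We also find sharp asymptotics for the critical temperatures.
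\end{abstract}

\maketitle

\section{Introduction and main results}

Among mean field spin glasses, the Ising pure $p$-spin model is the standard example in which one-step and full replica symmetry breaking both occur. General accounts of the subject can be found in \cite{MPV,TalBook}. This paper concerns the order parameter of the model, the Parisi measure, when a uniform external field is present.

For $p\ge3$, an inverse temperature $\beta>0$ and a field $h\ge0$, the Hamiltonian on $\{-1,+1\}^N$ is
\[
H_N(\sigma)=\frac{\beta}{N^{(p-1)/2}}\sum_{1\le i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}+\beta h\sum_{i=1}^N\sigma_i ,
\]
with independent standard Gaussian couplings. Note that $h$ is the physical field, which stays fixed as the temperature varies. By the Parisi formula \cite{TalParisi,Pan}, almost surely
\[
\lim_{N\to\infty}\frac1N\log\sum_\sigma\exp H_N(\sigma)=\min_{\mu}\mathcal P(\mu),
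\]
where $\mu$ ranges over probability measures on $[0,1]$ and $\mathcal P$ is recalled in Section \ref{sec3}. The minimizer is unique \cite{ACunique}. It is called the Parisi measure and denoted by $\mu_P$. It is said to be RS if it has one atom and no other mass, 1RSB if its support has exactly two points, and FRSB if its support contains a nondegenerate interval.

At $h=0$, Gardner \cite{Gardner} predicted that $\mu_P$ passes from RS to 1RSB and then to FRSB as $\beta$ grows. Zhou \cite{Z1} located the first transition and proved that a 1RSB phase follows it. In the sequel \cite{Z2}, Zhou proved the whole prediction for every $p\ge3$, again at $h=0$. For the Sherrington--Kirkpatrick (SK) model, $p=2$, Lopatto proved that the support is connected, both at zero field \cite{L1} and in a field \cite{L2}.

Less is known for $p\ge3$ and $h>0$. Gross and M\'ezard \cite{GM} solved the limit $p=\infty$, where there is no FRSB phase. Replica computations for finite $p$ within the one-step ansatz appear in \cite{OF,GNS}. On the rigorous side, Talagrand \cite{Tal00,TalBook} analysed the one-step regime for large $p$ by the cavity method. Jagannath and Tobasco \cite{JT} studied mixed models in a field and identified the RS boundary with the de Almeida--Thouless line in a region of large parameters. We know of no earlier result that gives the phase of $\mu_P$ at all temperatures for some $p\ge3$ and $h>0$.

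Our main result shows that Gardner's two transitions survive up to a field of size $\sqrt{2p\log p}$, and no further.

\begin{theorem}\label{main}
For every $\epsilon\in(0,1)$ there is $K_\epsilon<\infty$ with the following properties.
\begin{enumerate}
\item Let $p\ge K_\epsilon$ and $0\le h\le(1-\epsilon)\sqrt{2p\log p}$. There are $0<\beta_1<\beta_2<\infty$, depending on $p$ and $h$, such that $\mu_P$ is RS for $\beta\le\beta_1$, is 1RSB for $\beta_1<\beta\le\beta_2$, and for $\beta>\beta_2$ is FRSB with
\[
\supp\mu_P=\{q_0\}\cup[q_1,q_2],\qquad 0\le q_0<q_1<q_2<1 .
\]
\item Let $p\ge3$ and $h\ge\max\{(1+\epsilon)\sqrt{2p\log p},\,K_\epsilon\sqrt p\}$. There is $0<\beta_c<\infty$, depending on $p$ and $h$, such that $\mu_P$ is RS for $\beta\le\beta_c$, and for $\beta>\beta_c$ is FRSB with
\[
\supp\mu_P=[q_0,q_1],\qquad 0<q_0<q_1<1 .
\]
\end{enumerate}
\end{theorem}

The constant $K_\epsilon$ is not explicit. The theorem says nothing about the window $h=(1+o(1))\sqrt{2p\log p}$. For small $p$ and small $h>0$ we obtain only the first transition, in Proposition \ref{smallp}.

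In Section \ref{sec2} we describe the transitions, outline the proof and state the asymptotics of the critical temperatures. Section \ref{sec3} collects the known facts about the Parisi functional that we use. The proofs are in Section \ref{sec4}. Section \ref{sec41} gives a criterion that excludes gaps in the support, Sections \ref{sec42} and \ref{sec43} prove the two parts of Theorem \ref{main}, and Section \ref{sec44} proves Proposition \ref{smallp}.

\section{The phase transitions of Parisi measures in an external field}\label{sec2}

\subsection{The phase transitions in weak and strong fields}

In a weak field, a second atom is born at $\beta_1$ with vanishing mass and at positive distance from the first. At $\beta_2$ the upper atom becomes marginally stable and spreads into an interval. The lower atom remains isolated at all temperatures. In a strong field it is the original atom that becomes marginally stable and spreads, so the support never has a gap.

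The first of these transitions is stable under a small field for all $p$. The case $h=0$ of the following statement is the main theorem of \cite{Z1}, from which we deduce it by perturbation.

\begin{proposition}\label{smallp}
For every $p\ge3$ there are $h_p,\epsilon_p>0$ such that for $0\le h\le h_p$ there is $\beta_1>0$ for which $\mu_P$ is RS if and only if $\beta\le\beta_1$, and is 1RSB for $\beta_1<\beta\le\beta_1+\epsilon_p$.
\end{proposition}

\subsection{Characterization of the critical temperatures and proof ideas}

In Section \ref{sec3} we write overlaps as $q=u(t)$ and attach to each measure a function $\Gamma(t)$. The Parisi measure is carried by the maximizers of $f(t)=\int_0^t(\Gamma-u)$. In these terms, $\beta_1$ is the only $\beta$ at which $\mu_P$ is RS while $f$ has a second maximizer, and $\beta_2$ is the only $\beta$ at which $\mu_P$ is 1RSB with $\Gamma'=u'$ at the upper atom. At $\beta_c$ the atom $q$ of $\mu_P$ solves the de Almeida--Thouless equations
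\[
q=\E\tanh^2(\beta Y),\qquad \beta^2p(p-1)q^{p-2}\,\E\sech^4(\beta Y)=1,\qquad Y\sim N(h,pq^{p-1}).
\]

As in \cite{L1,L2,Z2}, we exclude gaps in the support by a lower bound on $\Gamma'''$. Our starting point is Lopatto's covariance identity at zero field \cite{L1}. We extract from it a lower bound that is uniform over all measures, on the scale set by the curvature of the solution of the Parisi PDE. We then show that the field multiplies the relevant density by a monotone factor with a controlled logarithmic derivative. Together these facts exclude gaps above any support point at which the susceptibility is small.

The threshold has a simple origin. At low temperature in a strong field, $1-q$ is roughly $e^{-h^2/2p}$ on the support, while $q^{p}$ varies on the scale $1/p$. When $e^{-h^2/2p}\ll1/p$, our criterion applies to the whole support. Below the threshold we follow $\mu_P$ continuously in $\beta$ and show that it always consists of one atom and a possibly empty cluster very close to $1$. The criterion applies to that cluster.

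\begin{remark}[Comparison to the SK model]
The inequality for $\Gamma'''$ in a field proved in \cite[Theorem 2.3]{L2} assumes $\Gamma\le t\Gamma'$, which is natural for $p=2$. For $p\ge3$ one has $\Gamma\ge(p-1)t\Gamma'$ on the support, so that inequality does not apply here.
\end{remark}

\subsection{Locating the critical temperatures}

Let $s(x)=\log(2\cosh x)-x\tanh x$. This function is even and decreases from $\log 2$ to $0$ on $[0,\infty)$. Hence $b^2=2s(bh)$ has a unique positive root $b_h$, which is the critical inverse temperature of the $p=\infty$ model \cite{GM}.

\begin{proposition}\label{asym}
\begin{enumerate}
\item For fixed $h\ge0$ there is $c>0$ such that, as $p\to\infty$,
\[
\beta_1=b_h+O(e^{-cp}),\qquad \beta_2\sim3\sqrt{\frac\pi2}\,\cosh(b_hh)\,\frac{e^{pb_h^2/2}}{p^{3/2}} .
\]
\item In the range of Theorem \ref{main}(2), with $\epsilon$ fixed and $h^2/p\to\infty$,
\[
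\beta_c\sim\frac{3\sqrt{2\pi p}}{4p(p-1)}\,e^{h^2/2p}.
\]
\end{enumerate}
\end{proposition}

\begin{example}
At $h=0$ we have $b_0^2=2\log2$. The second critical point of \cite{Z2} therefore satisfies $\beta_2\sim3\sqrt{\pi/2}\;2^pp^{-3/2}$.
\end{example}

\section{Characterization of the Parisi measure $\mu_P$}\label{sec3}

We use the time $t=pq^{p-1}\in[0,p]$ and identify an overlap with its time. Thus $q=u(t)$, where
\[
u(t)=(t/p)^{1/(p-1)},\qquad u'=\frac{u}{(p-1)t}=\frac1{p(p-1)u^{p-2}},\qquad u'(0)=\infty .
\]
Given $\mu$, put $\gamma(t)=\beta\mu([0,u(t)])$ and let $\Phi$ solve
\[
\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma\Phi_x^2\big)=0,\qquad\Phi(p,x)=\beta^{-1}\log(2\cosh\beta x).
\]
The Parisi functional is $\mathcal P(\mu)=\beta\Phi(0,h)-\frac\beta2\int_0^p\gamma u\,dt$. Write $B=\Phi_x$ and $C=\Phi_{xx}$. With $W$ a Brownian motion, let
\[
dX_t=\gamma(t)B(t,X_t)\,dt+dW_t,\quad X_0=h,\qquad\Gamma(t)=\E B^2,\qquad f(t)=\int_0^t(\Gamma-u).
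\]
Functions inside such expectations are evaluated at $(t,X_t)$. We denote by $n_t$ the $N(0,t)$ density and by $P_t$ convolution with $n_t$. For $\lambda>0$, the PDE and the diffusion are invariant under the \emph{rescaling by $\lambda$},
\[
(t,x,h,\Phi)\mapsto(\lambda^2t,\lambda x,\lambda h,\lambda\Phi),\qquad(\gamma,\beta,C)\mapsto(\gamma,\beta,C)/\lambda ,
\]
which preserves the values of $B$ and $\Gamma$. The choice $\lambda=\beta$ gives the normalization of the papers quoted below.

The following facts are standard; see \cite{ACprop,JT} and \cite[Lemmas 2.1 and 3.1]{L2}. The function $\Phi(t,\cdot)$ is even and smooth, $B(t,\pm\infty)=\pm1$, $0<C\le\beta(1-B^2)$, and $C$ is nonincreasing in $|x|$. The process $B(t,X_t)$ is a martingale, $\Gamma$ is $C^1$, and
\begin{equation}\label{first}
\Gamma'=\E C^2,\qquad(\E C)'=-\gamma\,\E C^2\quad\text{a.e.}
\end{equation}
On an open interval where $\gamma\equiv m$, the function $e^{m\Phi}$ solves the backward heat equation, $X$ has transition density $n_{t-t'}(x-y)e^{m\Phi(t,x)-m\Phi(t',y)}$, and
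\begin{equation}\label{higher}
\Gamma''=\E[C_x^2-2mC^3],\qquad\Gamma'''=\E[C_{xx}^2-12mCC_x^2+6m^2C^4].
\end{equation}

\begin{theorem}[\cite{Chen,JT}]\label{crit}
A measure $\mu$ is the Parisi measure if and only if every point of its support maximizes $f$.
\end{theorem}

Since $\Gamma(p)<1$, the point $p$ is not a maximizer. The point $0$ can be one only if $h=0$. At every maximizer,
\begin{equation}\label{opt}
\Gamma=u,\qquad\Gamma'\le u',
\end{equation}
and $\Gamma'=u'$ on any nondegenerate interval contained in the support.

The value $\mathcal P(\mu)$, the law of $X$ and the function $\Gamma\in C^1[0,p]$ are continuous in $(\beta,h,\mu)$, with the weak topology on $\mu$. By uniqueness, $\mu_P$ is continuous in $(\beta,h)$. As $f''=\Gamma'-u'$, we obtain a stability property.
\begin{enumerate}
\item[(S)] After a sufficiently small change of $(\beta,h)$, the maximizers of $f$ lie in any prescribed neighborhood of the old ones. Near an old maximizer with $\Gamma'<u'$ there is at most one.
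\end{enumerate}

Finally we state the results of Lopatto that we need. Let $t>0$ and $m=\gamma(t)>0$. Let $\rho^h$ be the density of $X_t$, and $\rho^0=e^{m\Phi-V}$ the density of the same diffusion started at $0$. Define
\begin{gather*}
z=-\frac{C_x}{2C},\qquad Q=z_x-mC,\qquad G=z^2+mC,\qquad H=G-2Q,\qquad\varphi=2z^2-mC,\\
v=V_x+z-mB,\qquad\Xi=v^2-V_{xx}+G,\qquad\Psi=z(v+z)-Q .
\end{gather*}
Let $\av\cdot$, $\Var$ and $\Cov$ refer to the probability density $w\propto C^2\rho^0$ on $[0,\infty)$.

\begin{theorem}[{\cite[Propositions 3.1 and 4.1, and (1.15)]{L1}}]\label{lop}
For any $\mu$, the functions $z$ and $Q$ are bounded, and for $x\ge0$,
\[
z\ge mB,\qquad Q\ge0,\qquad H_x\ge0,\qquad V_{xx}\ge1/t,\qquad V_{xxx}\le0 .
\]
If $\gamma$ is constant near $t$, then
\begin{equation}\label{cov}
\frac{d}{dt}\av\varphi=\av Q\av\varphi+\tfrac12\Cov(\varphi,\Xi)+\Cov(H,\Psi).
\end{equation}
\end{theorem}

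Identity \eqref{cov} does not use optimality. It follows from the relations $\partial_t\varphi=Q\varphi+zH_x$ and $\partial_t\log(C\rho^0)=\Xi/2-Q-H$, both taken at fixed $B$, and the integration by parts $\av{zH_x}=\Cov(H,\varphi+\Psi)$.

Since $(C+mB^2)_x=-2C(z-mB)\le0$ for $x\ge0$, we also have
\begin{equation}\label{lowerC}
C\ge m(1-B^2),\qquad |B|\ge\tanh(m|x|).
\end{equation}

\section{Proof of Theorem \ref{main}}\label{sec4}

\subsection{Proof of the absence of gaps}\label{sec41}

Both parts of the theorem rest on the following criterion, which holds for all $p\ge3$, $\beta>0$ and $h\ge0$.

\begin{proposition}[Interval criterion]\label{gap}
There is an absolute constant $\delta_0>0$ such that, if $t_1>0$ is a support point of $\mu_P$ and
\[
p\,(h+\sqrt p)\,\E C(t_1,X_{t_1})\le\delta_0\,u(t_1),
\]
then the part of the support in $[t_1,p]$ is connected.
\end{proposition}

It follows from two lemmas about an arbitrary measure $\mu$, whose proofs we postpone to the end of this subsection.

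\begin{lemma}\label{cross}
There is an absolute constant $\delta_*\in(0,1)$ with the following property. Suppose that $\gamma$ is constant and positive near $t$, and let $\lambda=C(t,0)$. If $h\le\delta_*\lambda t$ and $|\Gamma''(t)|\le\delta_*\lambda^2\Gamma'(t)$, then $\Gamma'''(t)>\delta_*\lambda^4\Gamma'(t)$.
\end{lemma}

\begin{lemma}\label{ratio}
At every time $t>0$, the even function $g(x)=(\rho^h(x)+\rho^h(-x))/(2\rho^0(x))$ is nondecreasing on $[0,\infty)$, and $\log g$ is $(h/t)$-Lipschitz.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{gap}]
Take $\delta_0=\delta_*/2$. Suppose that $(t',t'')$ is a gap between two support points, with $t'\ge t_1$. By \eqref{opt}, the ratio $\Gamma'/u'$ is at most $1$ at both ends, and $\int_{t'}^{t''}(\Gamma'-u')=0$. The ratio therefore attains its maximum at an interior point $t$, where
\[
\Gamma'\ge u',\qquad\Big|\frac{\Gamma''}{\Gamma'}\Big|=\Big|\frac{u''}{u'}\Big|\le\frac1t,\qquad\frac{\Gamma'''}{\Gamma'}\le\frac{u'''}{u'}\le\frac2{t^2}.
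\]
Let $\lambda=C(t,0)$. By \eqref{first}, $\lambda\,\E C(t_1,X_{t_1})\ge\Gamma'(t)\ge u(t_1)/(pt)$. Hence $\lambda t\ge(h+\sqrt p)/\delta_0$, which gives $h\le\delta_0\lambda t$ and $\lambda^2t\ge\delta_0^{-2}$. Lemma \ref{cross} now yields $\Gamma'''/\Gamma'>\delta_*\delta_0^{-4}t^{-2}>2t^{-2}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cross}]
Rescale so that $\lambda=1$. Then $m\le1$ by \eqref{lowerC}, and so $mC\le1$. Multiply $g$ by a constant so that $g(0)=1$. By Lemma \ref{ratio}, $1\le g(x)\le e^{hx/t}$ for $x\ge0$. Since $C_x=-2zC$ and $C_{xx}=2(\varphi-Q)C$, formula \eqref{higher} reads
\[
\frac{\Gamma''}{\Gamma'}=\frac{2\av{\varphi g}}{\av g},\qquad\frac{\Gamma'''}{\Gamma'}=\frac{\av{\mathcal Eg}}{\av g},\qquad\mathcal E=4(\varphi-Q)^2-48mCz^2+6m^2C^2 .
\]
The same formulas for the diffusion started at $0$ give $\av{\mathcal E}=2\frac d{dt}\av\varphi+4\av\varphi^2$.

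On $[0,\infty)$ we have $G_x=2zQ\ge0$, $v\ge0$ and $v_x=V_{xx}+Q\ge0$. So $G$, $H$ and
\[
\varphi-2G=-3mC,\qquad\Xi-G=v^2-V_{xx},\qquad\Psi-\tfrac12H=zv+\tfrac12(z^2-mC)
\]
are all nondecreasing. Nondecreasing functions are nonnegatively correlated, so \eqref{cov} implies
\begin{equation}\label{var}
\av{\mathcal E}\ge2\av Q\av\varphi+2\Var G+\Var H .
\end{equation}
Moreover $-w_x/w=v+3z\ge3z$. Integration by parts gives $\av{z_x}\ge3\av{z^2}$, that is,
\begin{equation}\label{meanQ}
\av Q\ge\av{z^2}+\av\varphi .
\end{equation}

Suppose the lemma is false. Then there is a sequence of examples with $h/t\to0$, $\av{\varphi g}/\av g\to0$ and $\av{\mathcal Eg}/\av g\le o(1)$.

We first remove $g$. On $[0,\infty)$, $C$ is a log-concave probability density with $C(0)=1$. If $C(x)=e^{-a}$, then $1\ge x(1-e^{-a})/a\ge x/(1+a)$, so $C(x)\le e^{1-x}$. As $w/C$ is nonincreasing,
\[
\av{(g-1)^2}\le\int_0^\infty(e^{hx/t}-1)^2e^{1-x}\,dx\to0 .
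\]
Thus $\av g\to1$ and $2\av{z^2g}=\av{mCg}+o(1)\le1+o(1)$. From $\av{\mathcal Eg}\ge4\av{(\varphi-Q)^2}-48\av{z^2g}$ we see that $\av{(\varphi-Q)^2}$ is bounded. Since $\varphi-Q=\frac32z^2-\frac32mC+\frac12H$ is a sum of three nondecreasing functions, $\Var(z^2)$ is bounded, and hence so is $\av{z^4}$. By the Cauchy--Schwarz inequality,
\[
\av\varphi\to0,\qquad\av{\mathcal E}\le\av{\mathcal Eg}+48\av{z^2(g-1)}\le o(1).
\]
It follows that $\av Q$ is bounded, and we may assume $\av Q\to Q_*$. By \eqref{var}, $\Var G\to0$ and $\Var H\to0$.

Assume $Q_*=0$. Then $\av{z^2}\to0$ by \eqref{meanQ}, so $\av{mC}\to0$ and $\av{z_x}\to0$. Choose points $x_1$ with $z(x_1)^2+z_x(x_1)\to0$. The inequality $H_x\ge0$ says that $Q_x\le zQ$, whence $z_{xx}\le zz_x$. Therefore $z_x\le z_x(x_1)+z^2/2$ on $[x_1,\infty)$. Together with the monotonicity of $z$, this shows that $z\to0$ uniformly on $[0,x_1+2]$. Then $C\to1$ on $[0,2]$, which contradicts $\int_0^\infty C=1$.

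Assume $Q_*>0$. Fix $a\in(0,1/2)$, and let $x_-$ and $x_+$ be the quantiles of $w$ of orders $a$ and $1-a$. On $I=[x_-,x_+]$, a monotone function differs from its mean by at most $a^{-1/2}$ times its standard deviation. So the oscillation of $G$ on $I$ tends to $0$, and $Q=(G-H)/2\to Q_*$ uniformly on $I$. Since $(z^2)_x=2z(Q+mC)\le(1+1/Q)G_x$, the oscillation of $z$ on $I$ also tends to $0$. As $z_x\ge Q$, the length of $I$ tends to $0$, and so $w(x_-)\to\infty$. But $w$ is nonincreasing, so $z(x_-)w(x_-)\le\av{z_x}$, which is bounded. Hence $z(x_-)\to0$ and then $z(x_+)\to0$. Since $a$ is arbitrary and $\av{z^4}$ is bounded, $\av{z^2}\to0$. Consequently
\[
\av{\mathcal E}\ge4\av{\varphi-Q}^2-48\av{z^2}\to4Q_*^2>0,
\]
which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ratio}]
Write $g_t$ for the ratio at time $t$, and first let $\gamma$ be a step function. On its first step, $g_t(x)\propto\cosh(hx/t)$. Suppose that the claim holds at time $t$ and that $\gamma$ is constant on $[t,t+\tau)$. By the Markov property and symmetry, $g_{t+\tau}(x)=\E g_t(Y_x)$, where $Y_x$ has density proportional to $e^{-V(t,y)}n_\tau(x-y)$. Here $V$ is even and $V_{yy}\ge1/t$. This follows from Theorem \ref{lop}, or is trivial if $\gamma(t)=0$.

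The density of $|Y_x|$ is proportional to $e^{-V(t,y)-y^2/2\tau}\cosh(xy/\tau)$, which increases with $x\ge0$ in the likelihood ratio order. So $g_{t+\tau}$ is nondecreasing on $[0,\infty)$. For $x<x'$ let $d=(x'-x)t/(t+\tau)$. Comparing logarithmic derivatives of the densities and using $V_{yy}\ge1/t$, we find $Y_x\le Y_{x'}\le Y_x+d$ in the likelihood ratio order. Under the quantile coupling, $|\log g_t(Y_{x'})-\log g_t(Y_x)|\le hd/t$. Thus $\log g_{t+\tau}$ is $h/(t+\tau)$-Lipschitz.

For general $\gamma$, approximate by step functions. The laws of the diffusions converge. The functions $\log g$ are uniformly Lipschitz and satisfy $\int g\rho^0=1$, so they converge locally uniformly along a subsequence. Both properties pass to the limit.
\end{proof}

\subsection{Proof of the two transitions in weak fields}\label{sec42}

Throughout this subsection $h^2\le2e^{-\kappa_0}p\log p$, and
\[
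\kappa_0=-2\log(1-\epsilon),\qquad y_0=\frac4{4+\kappa_0},\qquad\delta=\frac{\kappa_0}{10(1+\kappa_0)} .
\]
Asymptotic notation refers to $p\to\infty$, and $c,K$ are positive constants that may change from line to line. To prove an assertion for large $p$, uniformly in $\beta$ and $h$, it suffices to prove it along a subsequence of an arbitrary sequence of parameters, with constants that may depend on the sequence. We use this freely.

Let $q_0=\min\supp\mu_P$ and $b=\beta\mu_P(\{q_0\})$. When $b>0$ we \emph{rescale by $b$} and set
\[
T=pb^2,\qquad\hh=bh,\qquad t_0=Tq_0^{p-1},\qquad\ell=\hh-t_0,\qquad\kappa=p(1-q_0).
\]
Time now runs over $[0,T]$, and $u(t)=(t/T)^{1/(p-1)}$. We have $\gamma=0$ before $t_0$ and $\gamma(t_0)=1$, so $Y:=X_{t_0}$ has law $N(\hh,t_0)$.

Call $\beta$ \emph{admissible} if $b>0$, $t_0\le y_0(\ell+1)$, and either $\mu_P$ is RS or
\begin{equation}\label{adm}
\supp\mu_P\cap\big(t_0,(1-\delta)T\big)=\emptyset,\qquad T\ge(1+4\delta)\ell,\qquad T\ge\delta\log p .
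\end{equation}
The first lemma says that these conditions imply strict versions of themselves.

\begin{lemma}\label{boot}
For large $p$, every admissible $\beta$ has the following properties.
\begin{enumerate}
\item $t_0<y_0(\ell+1)$, $\Gamma'(t_0)<u'(t_0)$ and $b\le K$.
\item If $f$ has a maximizer $t_1\ne t_0$, then $t_1\sim T$, $T>(1+4\delta)\ell$, $T>\delta\log p$ and $p\,\E C(t_1,X_{t_1})\le e^{-cT}$.
\end{enumerate}
\end{lemma}

Call an admissible $\beta$ a \emph{two-level point} if $f$ has a maximizer $t_1\neq t_0$ with $\supp\mu_P\subset\{t_0,t_1\}$. In that case write $m=b/\beta\in(0,1]$ and $\Lambda=\Gamma'(t_1)/u'(t_1)\le1$.

\begin{lemma}\label{uniq}
For large $p$ and given $h$, the set of two-level points is bounded. At most one of them has $m=1$. At most one has $\Lambda=1$, and such a point has $m<1$.
\end{lemma}

We deduce the theorem first and prove the lemmas afterwards. Finding the phases from their possible boundary points is the strategy of \cite[Section 3.1]{Z2}.

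\begin{proof}[Proof of Theorem \ref{main}(1)]
For $\beta<1/p$ we have $\Gamma'\le\beta^2<u'$ before rescaling, so $f$ is strictly concave and $\mu_P$ is RS. Hence small $\beta$ are admissible. The admissible set is closed, by continuity of $\mu_P$: under \eqref{adm}, $b$ is bounded below and the lowest atom stays away from the rest of the support, since $t_0\le y_0(T+1)$ and $y_0<1-2\delta$. The admissible set is open, by Lemma \ref{boot} and (S). Therefore every $\beta$ is admissible.

Suppose that $\mu_P$ is not RS, and let $t_1$ be its second smallest support point. After rescaling, the hypothesis of Proposition \ref{gap} reads $p(\hh+\sqrt T)\E C(t_1,X_{t_1})\le\delta_0u(t_1)$. It holds by Lemma \ref{boot}(2), because $\hh=\ell+t_0\le2T$ and $T\to\infty$. So the support is always a point, two points, or a point followed by a nondegenerate interval.

For $i=1,2$, let $S_i$ be the set of $\beta$ for which the support has at most $i$ points. These sets are closed in $(0,\infty)$ and contain $(0,1/p)$. They are bounded by the two lemmas, since $\beta=b$ on $S_1$.

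By (S), a boundary point of $S_1$ is a two-level point with $m=1$. A boundary point of $S_2$ is a limit of parameters whose supports contain intervals, on which $\Gamma'=u'$. Choose points of these intervals that converge to the upper atom of the limit if there is one, and to any limit otherwise. This exhibits the boundary point as a two-level point with $\Lambda=1$. By Lemma \ref{uniq}, each $S_i$ has a single boundary point $\beta_i$, so $S_i=(0,\beta_i]$. Finally $m<1$ at $\beta_2$, so $\beta_1<\beta_2$.
\end{proof}

Both lemmas use a comparison with the process $\bar X$ that starts from $Y$ at time $t_0$ and has drift $\tanh x$. Set
\[
\bar A(t)=\E\sech^2\bar X_t,\qquad\mathcal A=\E\sech^2Y,\qquad\Sigma=\E s(Y),\qquad\Theta=\frac12\int_{t_0}^T(1-u)=\frac{b^2}2J(q_0),
\]
where $J(q)=1-q^p-p(1-q)q^{p-1}$. By It\^o's formula,
\begin{equation}\label{ent}
\bar A'=-\E\sech^4\bar X_t\ge-\bar A,\qquad\int_{t_0}^\infty\bar A=2\Sigma .
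\end{equation}
With $\tau=t-t_0$ we have $\E F(\bar X_t)=e^{-\tau/2}\E[\sech(Y)P_\tau(F\cosh)(Y)]$. Use the bounds $\sech x\le2e^{-x}$ and $\sech^{n-1}x\le2^{n-1}e^{-(1-\vartheta)x}$, the latter valid for $|1-\vartheta|\le n-1$. They give
\begin{equation}\label{chern}
\E\sech^n\bar X_t\le2^n\exp\big(-2\ell-\vartheta(t-\ell)+\vartheta^2t/2\big).
\end{equation}
For $\eta\in(0,1]$ and $t\ge t_0$, the choices $\vartheta=\eta/2$ and $\vartheta=-\eta$ yield
\begin{align}
\bar A(t)&\le4e^{-2\ell-\eta^2t/8}&&\text{if }t\ge(1+\eta)\ell,\label{late}\\
\E\sech^4\bar X_t&\le16e^{-2\ell-\eta^2\ell/2}&&\text{if }t\le(1-\eta)\ell.\label{early}
\end{align}

Next, $\E F(Y)=e^{-2\ell}\E[e^{2Y'}F(Y')]$, where $Y'\sim N(\ell-t_0,t_0)$. The functions $e^{2x}\sech^2x-4$ and $e^{2x}s(x)-2x-1$, and their derivatives, are $O((1+|x|)\min\{1,e^{-2x}\})$. So if $\ell\to\infty$ and $\limsup t_0/\ell<1$, then
\begin{equation}\label{sparse}
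\log\mathcal A=\log4-2\ell+O(e^{-c\ell}),\qquad\log\Sigma=\log\big(2(\ell-t_0)+1\big)-2\ell+O(e^{-c\ell}),
\end{equation}
and the derivatives of the error terms in $\hh$ and $t_0$ are also $O(e^{-c\ell})$. If $\ell$ is bounded and $t_0\le y_0(\ell+1)$, then $\hh$ and $t_0$ are bounded. In both cases,
\begin{equation}\label{order}
\mathcal A\asymp e^{-2\ell},\qquad\Sigma\asymp(\ell+2)e^{-2\ell}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{boot}]
Put $A=1-\Gamma$. We may assume that each of $\ell$ and $\kappa$ either converges or tends to $\infty$.

\emph{Step 1: comparison with $\bar X$.} If $\mu_P$ is RS, then $X=\bar X$ on $[t_0,T]$, and we put $D=0$. Otherwise put $t_*=(1-\delta)T$ and $D=\bar A(t_*)$. Then $t_0<t_*-1$, and \eqref{adm} and \eqref{late} give $D\le4e^{-2\ell-cT}$.

By \eqref{lowerC}, $\tanh x\le B(t_*,x)\le1$ for $x\ge0$. After adding a constant to $\Phi$ we thus have $e^{\Phi(t_*,x)}=2\cosh x-k(x)$ with $0\le k\le e^{-|x|}$. For $t\in[t_0,t_*]$ and $\tau=t_*-t$, it follows that
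\[
e^{\Phi(t,x)}=2e^{\tau/2}\cosh x\,(1-R(t,x)),\qquad R=\frac{e^{-\tau/2}P_\tau k}{2\cosh x}\in[0,\tfrac12].
\]
Each derivative of $P_1k$ is bounded by a multiple of $P_1\sech$. So for $\tau\ge1$ and $j\le2$,
\[
|\partial_x^jR(t,x)|\le K\frac{e^{-\tau/2}P_\tau\sech(x)}{\cosh x}=K\,\E[\sech^2\bar X_{t_*}\mid\bar X_t=x].
\]
We have $B=\tanh x+\partial_x\log(1-R)$, and the law of $(Y,X_t)$ has density $(1-R(t,x))/(1-R(t_0,y))$ with respect to that of $(Y,\bar X_t)$. Therefore
\begin{equation}\label{comp}
|A-\bar A|+|\E C-\bar A|+|\Gamma'-\E\sech^4\bar X_t|\le KD\qquad\text{on }[t_0,t_*-1].
\end{equation}
The functions $A$, $\bar A$ and $\E C$ are nonincreasing, so by \eqref{ent} they are at most $KD$ on $[t_*-1,T]$. Since $TD=o(e^{-2\ell})$ and $A(t_0)=\kappa/p$, in all cases
\begin{equation}\label{fint}
\kappa\sim p\mathcal A,\qquad f(t)-f(t_0)=\int_{t_0}^t(1-u)-\int_{t_0}^t\bar A+o(e^{-2\ell})\quad\text{on }[t_0,T].
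\end{equation}
As $f(T)\le f(t_0)$, we conclude that $\Theta\le(1+o(1))\Sigma$.

\emph{Step 2: the size of the parameters.} Suppose that $\kappa\to\infty$. Then $J(q_0)\to1$, so $T\sim2p\Theta\le K\kappa(\ell+2)$ and $t_0\le Te^{-\kappa/2}=o(\ell+2)$. Since $\ell\ge-t_0$, this gives $t_0<y_0(\ell+1)$.

Suppose that $\kappa$ is bounded. Then $2\ell\ge(1-o(1))\log p$ by \eqref{order}, and $t_0\sim Te^{-\kappa}$. The assumption on the field gives
\[
2e^{-\kappa_0}\log p\ge\frac{h^2}p=\frac{(\ell+t_0)^2}T\ge\frac{4\ell t_0}T\ge(2-o(1))e^{-\kappa}\log p .
\]
Hence $\kappa\ge\kappa_0-o(1)$. By \eqref{sparse},
\begin{equation}\label{ratioTS}
\frac\Theta\Sigma\sim\frac{t_0}{\ell-t_0}\cdot\frac{e^\kappa-1-\kappa}\kappa .
\end{equation}
The last factor is at least $\kappa/2$, so $t_0/\ell\le2/(2+\kappa_0)+o(1)<y_0$.

In both cases $t_0<y_0(\ell+1)$ and $T\le K\kappa(\ell+2)\le Kp$. In particular $b\le K$.

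\emph{Step 3: early times.} If $\ell$ is bounded, let $t^\sharp=1$. If $\ell\to\infty$, let $t^\sharp=(1-\eta)\ell$ for any fixed $\eta\in(0,1-y_0)$. Then $t_0<t^\sharp$. We claim that $\Gamma'<u'$ at every zero $t\le t^\sharp$ of $\Gamma-u$. At such a zero,
\[
\Gamma'/u'=(p-1)T(1-A)^{p-2}\,\Gamma' .
\]
Note that $\Gamma'$ is nondecreasing on $[0,t_0]$, by \eqref{higher}.

If $\ell$ is bounded, \eqref{ent} and Step 1 give $A\ge c$ and $\Gamma'\le K$ up to time $t^\sharp$. So the ratio is at most $Kp^2e^{-cp}$. If $\ell\to\infty$, \eqref{early} and Step 1 give $\Gamma'\le Ke^{-2\ell-c\ell}$, and hence $pA\sim\kappa$, up to time $t^\sharp$. So the ratio is at most $K\kappa^2e^{-\kappa/2}\ell e^{-c\ell}$. Both bounds tend to $0$, which proves the claim. It follows that $t_0$ is the only zero up to time $t^\sharp$, and part (1) is proved.

\emph{Step 4: a second maximizer.} Let $t_1\ne t_0$ be a maximizer. Then $t_1>t^\sharp$ and
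\begin{equation}\label{area}
\int_{t_0}^{t_1}(1-u)=\int_{t_0}^{t_1}A .
\end{equation}
We show that $\int_{t_1}^\infty\bar A=o(\Sigma)$, using $1-u(t)\le\log(T/t)/(p-1)$. If $\ell$ is bounded, the right side of \eqref{area} is at least $c$ and the left side is at most $Kt_1(\log p)/p$. So $t_1\to\infty$, and \eqref{late} applies.

Let $\ell\to\infty$. There is $c_1\in(0,1)$ such that $p(1-u(t))\le(1-c_1)\kappa$ for $(t_0+\ell)/2\le t\le T$. Indeed, $p(1-u(t))$ equals $\kappa-\log(t/t_0)+o(1)$ if $\kappa$ is bounded, and is at most $2\log(K\kappa)$ if $\kappa\to\infty$. Take $\eta=c_1(1-y_0)/5$ in Step 3. If $t_1\le(1+\eta)\ell$, then \eqref{area}, multiplied by $p/\kappa$, gives
\[
(1+\eta)\ell-t_0-\tfrac12c_1(\ell-t_0)\ge(1-\eta)\ell-t_0-o(\ell),
\]
which is false. So $t_1>(1+\eta)\ell$, and \eqref{late} applies again.

Now \eqref{ent} and \eqref{fint} give $\int_{t_0}^{t_1}(1-u)\sim2\Sigma$. As $\Theta\le(1+o(1))\Sigma$, we get $\Theta\sim\Sigma$ and $\int_{t_1}^T(1-u)=o(T/p)$. By concavity, $1-u(t)\ge(1-t/T)/p$, so $t_1\sim T$. Inserting $\Theta\sim\Sigma$ in Step 2 yields
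\begin{align}
&b^2\sim2s(bh),\quad\kappa\sim p\sech^2(bh),\quad T\asymp p,\quad t_0\le e^{-cp}&&\text{if $\ell$ is bounded},\label{rel1}\\
&\kappa\sim4pe^{-2\ell},\quad T\sim\frac{\kappa\ell}{1-e^{-\kappa}},\quad\frac{t_0}\ell=\frac\kappa{e^\kappa-1}+o(1)&&\text{if }\ell\to\infty.\label{rel2}
\end{align}
Since $\kappa/(1-e^{-\kappa})\ge1+\kappa/2$, we have $T>(1+4\delta)\ell$. Also $T\ge c\kappa\ge cpe^{-2\ell}$. By considering whether $\ell\ge\frac14\log p$ or not, we obtain $T\ge\frac14\log p>\delta\log p$. Finally, Step 1 and \eqref{late} give $p\,\E C(t_1,X_{t_1})\le Kpe^{-2\ell-cT}\le KTe^{-cT}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{uniq}]
\emph{Step 1: the equations.} At a two-level point let $q_1=u(t_1)$, $\kappa_1=p(1-q_1)$ and $\tau=t_1-t_0$. By \eqref{lowerC} and Lemma \ref{boot}, $\kappa_1\le e^{-cT}$. Define
\[
\psi(x)=\big(2\cosh(x/m)\big)^m,\qquad Z=e^{-\tau/2}P_\tau\psi,\qquad r(x)=e^{-\tau/2}\,\E\frac{n_\tau(x-Y)}{Z(Y)} .
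\]
Up to a common constant, $\Phi(t_1,\cdot)=\log\psi$ and $\Phi(t_0,\cdot)=\log Z+\tau/2$. The density of $X_{t_1}$ is $\psi r$. On $[t_0,t_1]$, the sum $\Gamma+\E C$ is constant by \eqref{first} and equals $\E(Z''/Z)(Y)$. It\^o's formula gives $\frac d{dt}\E[\Phi-X_tB]=\Gamma/2-(\Gamma+\E C)$ there. So \eqref{opt} and \eqref{area} become
\begin{equation}\label{sys}
\begin{aligned}
\kappa/p&=\E\big[1-(Z'/Z)^2\big]=:\mathcal A+E_1,\\
\kappa_1/p&=\int\sech^2(x/m)\,\psi r\,dx=:E_2,\\
\Theta-\tfrac12b^2J(q_1)&=\E\Big[\log Z-Y\frac{Z'}Z-\tau\Big(\frac{Z''}Z-1\Big)\Big]-\int ms(x/m)\,\psi r\,dx=:\Sigma+E_3,
\end{aligned}
\end{equation}
where $Z$ and its derivatives are evaluated at $Y$.

Regard the $E_i$ as functions of free variables $(\hh,t_0,\tau,\log m)$, with $m\le1$, $\tau\ge1$, $t_1\sim T$ and $t_1\ge(1+2\delta)\ell$. We claim that
\begin{equation}\label{err}
|E_i|+|\nabla E_i|\le e^{-2\ell-cT}.
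\end{equation}
Let $k$ be one of the functions $2\cosh x-\psi$, $\psi\sech^2(x/m)$ and $m\psi s(x/m)$, or the derivative of one of them in $\log m$. Using $m\partial_m\psi=m\psi s(x/m)$, we see that $|k|\le Ke^{-(1-\delta)|x|}$, uniformly in $m\le1$. As in the previous proof, $R_k=e^{-\tau/2}P_\tau k/(2\cosh x)$ and each of its derivatives in $x$ and $\tau$ are bounded by
\[
K\min\big\{1,\exp\big(-(2-\delta)x-(2\delta-\delta^2)\tau/2\big)\big\}.
\]
We have $Z=2\cosh x\,(1-R)$ with $R=R_{2\cosh-\psi}\in[0,1/2]$. Derivatives in $\hh$ and $t_0$ act on functions of $Y$ as $\partial_x$ and $\frac12\partial_x^2$. Thus each $E_i$, and each of its first derivatives, is at most $KT$ times the expectation of $(1+|Y|)$ times the displayed bound at $x=Y$. The Gaussian computation in \eqref{chern}, with $\vartheta=\delta$, now proves \eqref{err}.

\emph{Step 2: any two solutions are close.} Take a pair of two-level points with the same $p$ and $h$, and write $\Delta$ for the difference of a quantity between them. In case \eqref{rel1} the field $h$ is bounded. In case \eqref{rel2} we have $b\to0$ and $h\to\infty$. So both points are in the same case. We claim that $\Delta\log b\to0$ and $\Delta\log\kappa\to0$.

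In case \eqref{rel1} this holds because $b^2-2s(bh)$ has derivative at least $2b$. In case \eqref{rel2},
\[
\frac{h^2}p=\frac{(\ell+t_0)^2}T\sim\frac12\log\frac{4p}\kappa\cdot\Omega(\kappa),\qquad\Omega(\kappa)=4\Big(\frac d{d\kappa}\sqrt{\kappa(1-e^{-\kappa})}\Big)^2 .
\]
The square root is increasing and strictly concave, as the geometric mean of $\kappa$ and $1-e^{-\kappa}$. So $\Omega$ is strictly decreasing, and $\Omega(\kappa)\sim1/\kappa$ at infinity. The logarithm also decreases in $\kappa$. As $\kappa\ge\kappa_0-o(1)$, this forces $\Delta\log\kappa\to0$, and then $\Delta\log T\to0$ by \eqref{rel2}.

\emph{Step 3: a Lipschitz bound.} Join the two points by a segment in the coordinates
\[
(\alpha,\zeta,\kappa_1,\nu)=(\log b,\log\kappa,\kappa_1,\log m).
\]
These coordinates determine $\hh$, $t_0$ and $\tau$, with derivatives $O(T)$. By Step 2, along the segment $T$, $\kappa$ and $\ell+2$ change by factors $1+o(1)$, and the relations for $t_0$ in \eqref{rel1} and \eqref{rel2} persist. In particular \eqref{order} and \eqref{err} hold on the segment, and $pe^{-2\ell}=e^{o(T)}$ there. Put $F_1=\log(p\mathcal A/\kappa)$ and $F_2=\log(\Sigma/\Theta)$. Since $J(q_1)$ and its derivative in $\kappa_1$ are $O(\kappa_1)$, the system \eqref{sys} gives
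\begin{equation}\label{pert}
|\Delta F_1|+|\Delta F_2|+|\Delta\kappa_1|\le e^{-cT}\big(|\Delta\alpha|+|\Delta\zeta|+|\Delta\kappa_1|+|\Delta\nu|\big).
\end{equation}

The functions $F_1$ and $F_2$ depend only on $(\alpha,\zeta)$. If $\ell$ is bounded, then $t_0$, $1-J(q_0)$ and their derivatives are exponentially small, so
\[
\partial_\alpha F_1=O(1),\qquad\partial_\zeta F_1=-1+o(1),\qquad\partial_\alpha F_2\le-2+o(1),\qquad\partial_\zeta F_2=o(1).
\]
If $\ell\to\infty$, we have $\partial_\alpha\hh=\hh$, $\partial_\alpha t_0=2t_0$ and $\partial_\zeta t_0\sim-\kappa t_0=O(\ell)$. From \eqref{sparse} and \eqref{rel2}, with $F_3=F_2-F_1$ and up to errors $o(1)$,
\begin{gather*}
\partial_\alpha F_1=-2(\ell-t_0),\qquad\partial_\zeta F_1\le-1,\qquad\partial_\alpha F_3=\frac{\ell-3t_0}{\ell-t_0}-2\le-1,\\
\partial_\zeta F_3=1+\frac{2\kappa t_0}{\ell-t_0}-\frac{\kappa^2}{e^\kappa-1-\kappa}=1+\frac{\kappa^2}{e^\kappa-1-\kappa}.
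\end{gather*}
In either case, the Jacobian matrix averaged over the segment has entries $O(T)$ and determinant at least $1/2$ in absolute value. Therefore $|\Delta\alpha|+|\Delta\zeta|\le KT(|\Delta F_1|+|\Delta F_2|)$, and \eqref{pert} yields
\begin{equation}\label{lip}
|\Delta\alpha|+|\Delta\zeta|+|\Delta\kappa_1|\le e^{-cT}|\Delta\nu| .
\end{equation}
If both points have $m=1$, then $\Delta\alpha=0$, so they have the same $\beta$.

\emph{Step 4: marginal points.} We have
\begin{equation}\label{Lam}
\Lambda=\frac{(p-1)Tq_1^{p-2}}{m^2}\int\sech^4(x/m)\,\psi r\,dx=\frac{(p-1)Tq_1^{p-2}}m\int\sech^4y\,(2\cosh y)^m\,r(my)\,dy .
\end{equation}
The first expression is at most $T\kappa_1/m^2$. So $\Lambda=1$ forces $m\le e^{-cT}<1$. By Gaussian conditioning,
\[
r(x)=e^{-\tau/2}n_{t_1}(x-\hh)\,\E\frac1{Z(Y_x)},\qquad Y_x\sim N\Big(\frac{t_0x+\tau\hh}{t_1},\frac{t_0\tau}{t_1}\Big).
\]
Here $|Z'|+|Z''|+|\partial_\tau Z|\le KZ$ and $|\partial_\nu Z|\le mZ$. Hence $\partial_x\log r=-x/t_1+O(1)$ and $\partial_\nu\log r=O(m)$, while the derivatives of $\log r$ in $\alpha,\zeta,\kappa_1$ are $O(T(1+x^2))$. For $m\le e^{-cT}$, dominated convergence shows that the last integral in \eqref{Lam} equals $(4/3+o(1))r(0)$, that $\partial_\nu\log\Lambda=-1+o(1)$, and that the other derivatives of $\log\Lambda$ are $O(T)$. If both points have $\Lambda=1$, then \eqref{lip} gives $0=\Delta\log\Lambda=-(1+o(1))\Delta\nu$. So $\Delta\nu=\Delta\alpha=0$, and again they have the same $\beta$.

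Finally, fix $p$ and $h$. By Lemma \ref{boot}, $b$ stays in a compact subset of $(0,\infty)$ at two-level points, so $r$ is bounded below on $[-1,1]$. By \eqref{Lam} and $\Lambda\le1$, $m$ is bounded below. Thus $\beta=b/m$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{asym}(1)]
For fixed $h$ we are in case \eqref{rel1}. By \eqref{sys} and \eqref{err}, every two-level point has $b^2=2s(bh)+O(e^{-cp})$, so $b=b_h+O(e^{-cp})$. At $\beta_1$ we have $\beta=b$. At $\beta_2$, both $\tau$ and $t_1$ equal $pb_h^2+o(1)$, so
\[
r(0)\sim\frac{e^{-pb_h^2/2}}{2\cosh(b_hh)\sqrt{2\pi T}},\qquad1=\Lambda\sim\frac{4pT\,r(0)}{3m}.
\]
Solving for $\beta_2=b/m$ gives the result.
\end{proof}

\subsection{Proof of the single transition in strong fields}\label{sec43}

We return to the unscaled variables of Section \ref{sec3}.

\begin{proof}[Proof of Theorem \ref{main}(2) and Proposition \ref{asym}(2)]
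Let $L=h^2/2p$, $\theta=\beta p/h$ and $\eta=1-(1+\epsilon)^{-2}$. Then
\[
p\le e^{(1-\eta)L},\qquad\beta h=2\theta L,\qquad\beta^2p=2\theta^2L .
\]
We may take $L$ large in terms of $\epsilon$. All estimates below are uniform in $p\ge3$.

\emph{Step 1: two bounds.} Start the diffusion at $y>0$. The path $y+W$ hits $0$ by time $p$ with probability at most $e^{-y^2/2p}$. Otherwise $y+W_t\le X_t\le y+W_t+\beta t$ throughout. Since $B$ is a martingale ending at $\tanh(\beta X_p)$, for $n\in\{1,2\}$ and $0<\beta'\le\beta$ we get
\begin{equation}\label{tail}
\E(1-B)^n\le2^{n+1}\exp\big(-2n\beta'y+2n^2\beta'^2p\big).
\end{equation}
Now start at $h$ and let $\theta\le1/4$. The bound $C\le\beta(1-B^2)$ implies $1-B^2\ge\sech^2\beta x\ge e^{-2\beta|x|}$. By Girsanov's theorem, and because $2\beta p\le h/2$,
\begin{equation}\label{lowA}
1-\Gamma(t)\ge\E\big[e^{-2\beta(h+W_t+\beta t)};\min_{[0,p]}W>-h\big]\ge e^{-2\beta h}\,\mathbb P\big(\min_{[0,p]}W>-h/2\big)\ge\tfrac12e^{-4\theta L}.
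\end{equation}

\emph{Step 2: $\mu_P$ is RS if $\theta<e^{\eta L/5}$.} Suppose that $f$ has two maximizers. At a minimum of $f$ between them, $\Gamma=u=:q$ and $\Gamma'\ge u'$. We have $\Gamma'\le4\beta^2\E(1-B)^2$, so \eqref{tail} gives
\[
1\le p^2q^{p-2}\Gamma'\le64\,\theta^2L\,pq^{p-2}e^{-(8\theta'-16\theta'^2)L},\qquad\theta'=\min\{\theta,1/4\}.
\]
Let $\theta_0<1/4$ solve $8\theta_0-16\theta_0^2=1-\eta/2$. If $\theta<\theta_0$, use $pq^{p-2}\le3/(1-q)$ and \eqref{lowA}. The right side is then at most $K\theta^2Le^{-(4-16\theta_0)\theta L}\le K/L$, which is impossible. If $\theta\ge\theta_0$, the right side is at most $64\theta^2Le^{-\eta L/2}$, so $\theta\ge e^{\eta L/5}$.

\emph{Step 3: the support is connected.} Let $\theta\ge1/2$. Apply \eqref{tail} with $n=1$, $y=h-p/h$ and $\beta'=y/2p$. This gives $1-B(0,y)\le4e^{1-L}$. As $C(0,\cdot)$ is nonincreasing on $[y,h]$, for all $t$,
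\[
\E C(t,X_t)\le C(0,h)\le4e^{1-L}h/p,\qquad1-\Gamma(t)\le1-B(0,h)^2\le8e^{1-L}.
\]
Hence $p(h+\sqrt p)\E C\le KLe^{-\eta L}$, and $u\ge1/2$ on the support. Proposition \ref{gap} applies at the smallest support point. Moreover, $\kappa:=p(1-q)\le Ke^{-\eta L}$ for every $q$ in the support.

\emph{Step 4: the transition is unique.} Suppose that $\mu_P=\delta_q$ and $\theta\ge e^{\eta L/5}$. Let $t=pq^{p-1}$ and $I_j=\int\sech^j(y)\,n_t(y/\beta-h)\,dy$. Then \eqref{opt} reads
\[
\kappa=pI_2/\beta,\qquad\Lambda:=p(p-1)q^{p-2}\beta I_4\le1 .
\]
Regard $I_j$ and $\Lambda$ as functions of $(\log\beta,\kappa)$ on the convex set where $\theta\ge e^{\eta L/5}$ and $0\le\kappa\le Ke^{-\eta L}$. On this set $t=p(1+O(e^{-\eta L}))$, and
\[
n_t(y/\beta-h)=n_t(h)\exp\Big(\frac{hy}{\beta t}-\frac{y^2}{2\beta^2t}\Big),\qquad\frac h{\beta t}\to0,\qquad\frac1{\beta^2t}\to0 .
\]
So, uniformly as $L\to\infty$,
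\[
I_2\sim2n_p(h),\qquad I_4\sim\tfrac43n_p(h),\qquad\beta\partial_\beta\log I_j=o(1),\qquad\partial_\kappa\log I_j=O(L).
\]
Also $pI_2/\beta\le Ke^{-\eta L}$. For any two such RS points, the equation for $\kappa$ therefore gives $|\Delta\kappa|\le Ke^{-\eta L}|\Delta\log\beta|$, and then $\Delta\log\Lambda=(1+o(1))\Delta\log\beta$.

The set of $\beta$ for which $\mu_P$ is RS is closed. It contains all small $\beta$ by Step 2, and it is bounded because $\Lambda\le1$. By Steps 2 and 3, each of its boundary points has $\theta\ge e^{\eta L/5}$ and is a limit of parameters whose support is a nondegenerate interval. So $\Lambda=1$ there. Thus there is exactly one boundary point $\beta_c$, and the equation $\Lambda=1$ gives its asymptotics.
\end{proof}

\subsection{Proof of the first transition for all $p$}\label{sec44}

\begin{proof}[Proof of Proposition \ref{smallp}]
Fix $p$, and let $\beta^0$ be the first critical point at $h=0$. We use the following facts about $h=0$ from \cite[Section 4.1]{Z1}. For $\beta<\beta^0$, the function $f$ attached to the Dirac mass at $0$ has $0$ as its only maximizer. For $\beta=\beta^0$ it has exactly one more maximizer $t_1$, where $\Gamma'<u'$ and $\partial_\beta f>0$. For $\beta>\beta^0$, $\mu_P$ is not RS.

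For $h\le1$, the RS region is bounded in $\beta$. Indeed, there $f(p)\le f(t_0)$ and \eqref{ent} give $\beta^2J(q_0)\le2\log2$. So $\beta\to\infty$ would force $q_0\to1$ and $\Gamma'(t_0)=\beta I_4\to\infty$, contrary to \eqref{opt}. Also, $\mu_P$ is RS for $\beta<1/p$ and all $h$. By (S) and compactness, for any $\eta>0$ and small $h$, $\mu_P$ is RS for $\beta\le\beta^0-\eta$ and not RS for $\beta\ge\beta^0+\eta$. By (S) again, the support has at most two points in a fixed neighborhood of $(\beta^0,0)$.

In such a neighborhood, the map $q\mapsto\E\tanh^2\big(\beta(h+W_{pq^{p-1}})\big)$ is a contraction near $0$, and its fixed point is $C^1$ in $(\beta,h)$. For the Dirac mass at this fixed point, the maximum of $f-f(t_0)$ near $t_1$ is $C^1$ in $(\beta,h)$, with positive derivative in $\beta$. This maximum vanishes at any boundary point of the RS region. So for each small $h$ there is exactly one boundary point, and it tends to $\beta^0$ as $h\to0$.
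\end{proof}

\end{document}
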